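# A Closed-Form Proof of the Linear Rate of Decomposition-Invariant Conditional Gradient on General Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bashiri and Zhang (2017) proved that decomposition-invariant away-step Frank-Wolfe with line search converges linearly on every polytope, at a rate that benefits from a sparse solution. The difficult step bounds the weight that must be taken off the vertices of one feasible point in order to reach another. Existing proofs obtain these weights from an auxiliary optimization problem and then study its optimality conditions. We show that a one-line formula suffices, and that two elementary inequalities verify it. This gives a short, self-contained proof of the full theorem, with explicit constants.

## 1 Introduction

The Frank-Wolfe method [FW, 1] minimizes a smooth convex function using only linear optimization over the domain. On polytopes it can be accelerated by away-steps [2]. Global linear rates for strongly convex objectives were established by [3, 4], and [5] identified the geometric constant of [4] with the facial distance.

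These global rates concern methods that store a convex decomposition of the iterate. [6] removed this storage on a class of binary polytopes, and Bashiri and Zhang [7] treated arbitrary polytopes by using away-steps with line search (AFW-2). Their main result [7, Theorem 3] is that AFW-2 reaches accuracy $\epsilon$ in

$$O\!\left(\frac{n\beta D^2H_s}{\alpha}\log\frac1\epsilon\right)\tag{1}$$

steps. Here $n$ is the dimension, $\beta/\alpha$ is the condition number of the objective, and $D$ is the diameter. The geometric constant $H_s$ depends on the number $s$ of vertices needed to express the optimum. Later, [8] analyzed such in-face methods through facial distances, and [9] removed the factor $n$ for polytopes in standard form by designing a different algorithm.

However, the geometry behind these rates is obtained indirectly. Following [3, Lemma 5.3], the proofs in [6, 7, 9] use a transfer of weight between two points whose total is *minimal*. A perturbation argument shows that each vertex losing weight is blocked by some constraint. The blocking constraints bound the total, and a second decomposition into vertices relates the transfer to the away-step. The alternative route of [5] analyzes a *longest* segment by linear programming (LP) duality. It leads to a facial distance, which needs a separate estimate such as [10, Theorem 4.1].

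The goal of this paper is to prove (1) without any such extremal problem. We use the following rule: *each vertex gives up a fraction of its weight equal to the largest relative loss of slack among the constraints that are not tight at that vertex.* One inequality shows that little weight moves. A second shows that it moves to a point which the away-oracle may select, so no further decomposition is needed. Table 1 compares the arguments.

| | Auxiliary problem | Analyzed by | Further steps |
|---|---|---|---|
| [6, 9] (standard form) | minimal transfer | [3, Lemma 5.3] | second decomposition |
| [7] | minimal transfer | perturbation | second decomposition (Lemma 5), characterization of the oracle (Property 1) |
| [5] | longest segment | LP duality | estimate of the facial distance |
| This paper | none: formula (8) | inequalities (9), (10) | none |

Table 1: How the geometric inequality behind the linear rate is proved.

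Our contribution is the formula and its verification (§3.1), which we have not seen elsewhere. The idea of transferring weight and charging each vertex to one constraint is due to [3, 6], and $H_s$ is due to [7]. The descent analysis (§3.2) follows the division into good and bad steps of [4, 7]. We give it in full, so no result from these papers is assumed.

## 2 Preliminaries and Algorithms

We minimize a differentiable function $f$ over a bounded polytope with more than one point,

$$\mathcal P=\{\mathbf x\in\mathbb R^n:\ \langle\mathbf a_k,\mathbf x\rangle\le b_k\ \ \forall k\in[m],\ \ C\mathbf x=\mathbf c\},$$

where $[m]=\{1,\dots,m\}$. Norms are Euclidean and $D$ is the diameter of $\mathcal P$. The objective is $\alpha$-strongly convex and $\beta$-smooth:

$$\tfrac\alpha2\|\mathbf y-\mathbf x\|^2\le f(\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle\le\tfrac\beta2\|\mathbf y-\mathbf x\|^2\qquad\forall\,\mathbf x,\mathbf y\in\mathcal P.\tag{2}$$

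As in [7], each inequality constraint is tight somewhere on $\mathcal P$, but not everywhere. Its margin $g_k$ is the smallest positive value of $b_k-\langle\mathbf a_k,\mathbf u\rangle$ over the vertices $\mathbf u$. We work with the normalized slacks

$$\sigma_k(\mathbf x):=\frac{b_k-\langle\mathbf a_k,\mathbf x\rangle}{g_k}.$$

These functions are affine and nonnegative on $\mathcal P$, and

$$\sigma_k(\mathbf u)>0\ \Longrightarrow\ \sigma_k(\mathbf u)\ge1\qquad\text{for every vertex }\mathbf u.\tag{3}$$

The away-oracle searches the smallest face containing the iterate,

$$\mathcal F(\mathbf x):=\{\mathbf v\in\mathcal P:\ \sigma_k(\mathbf v)=0\text{ whenever }\sigma_k(\mathbf x)=0\}.$$

> **Algorithm 1:** AFW-2 of [7]
>
> Start at a vertex $\mathbf x_1$. For $t=1,2,\dots$, with $\nabla_t:=\nabla f(\mathbf x_t)$:
>
> 1. Find vertices $\mathbf v_t^+\in\arg\min_{\mathbf v\in\mathcal P}\langle\nabla_t,\mathbf v\rangle$ and $\mathbf v_t^-\in\arg\max_{\mathbf v\in\mathcal F(\mathbf x_t)}\langle\nabla_t,\mathbf v\rangle$.
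> 2. Let $\mathbf d_t$ be $\mathbf v_t^+-\mathbf x_t$ (FW-step) or $\mathbf x_t-\mathbf v_t^-$ (away-step), whichever gives the larger $\delta_t:=\langle-\nabla_t,\mathbf d_t\rangle$. Ties go to the FW-step.
> 3. Let $\mathbf x_{t+1}$ minimize $f$ over $\{\mathbf x_t+\eta\mathbf d_t:\eta\ge0\}\cap\mathcal P$.

The stopping test of [7] is treated after Theorem 1.

## 3 Analysis

Let $\mathbf x^*$ be the minimizer, and suppose it is a convex combination of $s$ vertices. We write $h_t:=f(\mathbf x_t)-f(\mathbf x^*)$.

### 3.1 The Geometric Condition Number via a Closed-Form Transfer

The condition number of [7] is

$$H_s:=\max_{S\subseteq[m],\ |S|\le s}\ \Big\|\sum_{k\in S}\frac{\mathbf a_k}{g_k}\Big\|^2.\tag{4}$$

The definition in [7] is printed with $|S|=s$, but the proof there uses $|S|\le s$. Appendix A shows that this reading is necessary. The linear rate rests on the inequality

$$\langle\nabla_t,\mathbf x_t-\mathbf x^*\rangle\le\sqrt{H_s}\,\|\mathbf x_t-\mathbf x^*\|\,\langle\nabla_t,\mathbf v_t^--\mathbf v_t^+\rangle,\tag{5}$$

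which comes from our only lemma.

**Lemma 1.** *Let $\mathbf y=\sum_{i=1}^s\gamma_i\mathbf u_i$ be a convex combination of vertices, and let $\mathbf x\in\mathcal P$ with $\mathbf x\ne\mathbf y$. Then there are $\Delta_i\in[0,\gamma_i]$ and $\mathbf w\in\mathcal F(\mathbf x)$ such that*

$$\mathbf x-\mathbf y=\sum_{i=1}^s\Delta_i(\mathbf w-\mathbf u_i)\qquad\text{and}\qquad\sum_{i=1}^s\Delta_i\le\sqrt{H_s}\,\|\mathbf x-\mathbf y\|.\tag{6}$$

*Proof.* Let $r_k\in[0,1]$ be the fraction of the $k$-th slack that is lost in passing from $\mathbf y$ to $\mathbf x$:

$$r_k:=1-\frac{\sigma_k(\mathbf x)}{\sigma_k(\mathbf y)}\ \text{ if }\sigma_k(\mathbf x)<\sigma_k(\mathbf y),\qquad r_k:=0\ \text{ otherwise}.\tag{7}$$

With the convention $\max\emptyset=0$, set

$$\boxed{\ \Delta_i:=\gamma_i\max\{r_k:\ \sigma_k(\mathbf u_i)>0\}\ }\qquad\text{and}\qquad\lambda:=\sum_i\Delta_i.\tag{8}$$

Some $r_k$ is positive, since otherwise the whole ray from $\mathbf y$ through $\mathbf x$ would lie in $\mathcal P$. For this $k$ we have $\sum_i\gamma_i\sigma_k(\mathbf u_i)=\sigma_k(\mathbf y)>0$, and hence $\lambda>0$.

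*Little weight moves.* For each $i$ with $\Delta_i>0$, pick one maximizing $k$ in (8), and let $S$ be the set of indices picked. Then $|S|\le s$, and $r_k>0$ for $k\in S$. By (3), $\Delta_i\le\gamma_i\sum_{k\in S}r_k\sigma_k(\mathbf u_i)$ for every $i$. Summing over $i$ gives

$$\lambda\le\sum_{k\in S}r_k\sigma_k(\mathbf y)=\sum_{k\in S}\big(\sigma_k(\mathbf y)-\sigma_k(\mathbf x)\big)=\Big\langle\sum_{k\in S}\frac{\mathbf a_k}{g_k},\,\mathbf x-\mathbf y\Big\rangle\le\sqrt{H_s}\,\|\mathbf x-\mathbf y\|.\tag{9}$$

*It moves into $\mathcal F(\mathbf x)$.* The identity in (6) holds for $\mathbf w:=\lambda^{-1}\big(\mathbf x-\sum_i(\gamma_i-\Delta_i)\mathbf u_i\big)$. This is an affine combination of points of $\mathcal P$, so $C\mathbf w=\mathbf c$. By (8), $\Delta_i\ge r_k\gamma_i$ whenever $\sigma_k(\mathbf u_i)>0$. Hence, for every $k$,

$$\sigma_k(\mathbf x)\ \ge\ \underbrace{\sigma_k(\mathbf x)-\sum_i(\gamma_i-\Delta_i)\sigma_k(\mathbf u_i)}_{=\ \lambda\sigma_k(\mathbf w)}\ \ge\ \sigma_k(\mathbf x)-(1-r_k)\sigma_k(\mathbf y)\ \ge\ 0.\tag{10}$$

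So $\mathbf w$ is feasible, and every constraint tight at $\mathbf x$ is tight at $\mathbf w$. $\square$

Inequality (5) is trivial if $\mathbf x_t=\mathbf x^*$. Otherwise, apply the lemma with $\mathbf x=\mathbf x_t$ and $\mathbf y=\mathbf x^*$, and take the inner product of the identity in (6) with $\nabla_t$. The two oracles ensure $\langle\nabla_t,\mathbf w-\mathbf u_i\rangle\le\langle\nabla_t,\mathbf v_t^--\mathbf v_t^+\rangle$. The right-hand side is nonnegative, so (5) follows.

**Example 1.** On the probability simplex, $\sigma_k(\mathbf x)=x_k$, and (8) reads $\Delta_i=\max\{y_i-x_i,0\}$. Thus $\lambda$ is the total variation distance, and the construction reduces to the classical maximal coupling of two distributions.

**Example 2.** On $[0,1]^2$, let $\mathbf y$ be the midpoint of $\mathbf u_1=(0,0)$ and $\mathbf u_2=(1,1)$. Let $\mathbf x=\mathbf y+(\tau,-\tau)$ with $0<\tau\le\frac12$. The slacks $1-x_1$ and $x_2$ each lose the fraction $2\tau$, so $\Delta_1=\Delta_2=\tau$ and $\mathbf w=(1,0)$. Since $H_2=2$, the bound in (6) is attained.

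### 3.2 Analysis for Away-step Frank-Wolfe with Line Search

Put

$$M:=\beta D^2,\qquad\rho:=\frac{\alpha}{4\beta D^2H_s}.$$

Each $\sigma_k$ takes both values $0$ and $1$ on $\mathcal P$, so $1\le\|\mathbf a_k/g_k\|\,D\le\sqrt{H_s}\,D$. Together with $\alpha\le\beta$, this gives $\rho\le\frac14$.

The choice of $\mathbf d_t$ ensures $\delta_t\ge\langle\nabla_t,\mathbf x_t-\mathbf x^*\rangle\ge h_t$ and $2\delta_t\ge\langle\nabla_t,\mathbf v_t^--\mathbf v_t^+\rangle$. With $R=\|\mathbf x_t-\mathbf x^*\|$, strong convexity and (5) therefore yield

$$h_t\le2\delta_t\sqrt{H_s}\,R-\frac\alpha2R^2\le\frac{2H_s\delta_t^2}{\alpha}.\tag{11}$$

Let $\bar\eta_t:=\min\{1,\delta_t/M\}$. Call step $t$ *good* if $\mathbf x_t+\bar\eta_t\mathbf d_t\in\mathcal P$, and *bad* otherwise. Every FW-step is good, and no step increases $f$.

**A good step contracts the gap.** Line search does at least as well as $\bar\eta_t$. Smoothness and $\|\mathbf d_t\|\le D$ give

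$$h_t-h_{t+1}\ge\bar\eta_t\delta_t-\frac M2\bar\eta_t^2\ge\frac{\bar\eta_t\delta_t}2=\min\Big\{\frac{\delta_t}2,\frac{\delta_t^2}{2M}\Big\}\ge\rho h_t,\tag{12}$$

where the last inequality uses $\delta_t\ge h_t$ and (11).

**A bad step lowers the dimension of the face.** In a bad step, every feasible step size $\eta\ge0$ is less than $\delta_t/M$. Adding the upper bound in (2) to its copy with the two points exchanged shows that, for such $\eta$,

$$\langle\nabla f(\mathbf x_t+\eta\mathbf d_t),\mathbf d_t\rangle\le-\delta_t+\eta M<0.$$

So the line search continues until some constraint $k$ blocks it. The step is an away-step, so the constraints tight at $\mathbf x_t$ are tight at $\mathbf v_t^-$, and hence along the whole line. In particular, $k$ is not one of them. Thus $\mathcal F(\mathbf x_{t+1})$ lies in the intersection of $\mathcal F(\mathbf x_t)$ with the hyperplane $\{\sigma_k=0\}$, which misses $\mathbf x_t$. It follows that $\dim\mathcal F(\mathbf x_{t+1})<\dim\mathcal F(\mathbf x_t)$.

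**Theorem 1** (Theorem 3 of [7], with explicit constants). *On any polytope, the iterates of AFW-2 satisfy*

$$h_t\le\frac{\beta D^2}{2}\Big(1-\frac{\alpha}{4\beta D^2H_s}\Big)^{\lfloor(t-2)/(n+1)\rfloor}\qquad\text{for all }t\ge2.$$

*In particular, accuracy $\epsilon\in(0,\beta D^2/2]$ is reached within $1+(n+1)\big\lceil\frac{4\beta D^2H_s}{\alpha}\log\frac{\beta D^2}{2\epsilon}\big\rceil$ steps, which is the bound (1).*

*Proof.* Since $\mathbf x_1$ is a vertex, $\mathcal F(\mathbf x_1)=\{\mathbf x_1\}$ and the first step is a FW-step. Comparing it with step size $1$ gives $h_2\le h_1-\delta_1+M/2\le M/2$. Faces have dimension between $0$ and $n$, so any $n+1$ consecutive steps include a good one. Now apply (12). $\square$

**Stopping test.** The algorithm in [7] stops once $\langle\nabla_t,\mathbf x_t-\mathbf v_t^+\rangle\le\epsilon$. This quantity lies between $h_t$ and $\delta_t$. By (12), any good step with $h_t\le\min\{\epsilon/2,\epsilon^2/(2M)\}$ has $\delta_t\le\epsilon$. So the test is also met within the order of steps given in (1).

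**Tighter bounds.** The refinement in [7] for $\{\mathbf x\in[0,1]^n:\mathbf 1^\top\mathbf x\le\ell\}$ with $\ell\in[n]$, and for its face $\mathbf 1^\top\mathbf x=\ell$, also carries over. At most $n+1$ inequalities are tight at any point, and at least $n$ are tight at $\mathbf x_1$. A FW-step loosens at most $2\ell+1$ of them, an away-step loosens none, and a bad step tightens at least one. So a run with $N$ FW-steps has at most $1+(2\ell+1)N$ bad steps, and $\ell$ replaces $n$ in (1).

### 3.3 Other Uses of the Formula

Neither remark below is needed for Theorem 1.

**Remark 1.** Substituting $\|\mathbf x_t-\mathbf x^*\|\le\sqrt{2h_t/\alpha}$ into (5) gives Equation (4) of [7]. That equation is the geometric input to the results there on pre-defined step sizes. We do not revisit those schedules.

**Remark 2.** The weights (8) also satisfy the refined bound in [9, Lemma 1]. In that setting the inequalities are $x_k\ge0$ for $k\in I$, and every positive vertex coordinate indexed by $I$ is at least $1$. Let $N_i:=\sum_{k\in I:\,x_k=0}u_{ik}$. Since $r_k=1$ whenever $x_k=0<\gamma_iu_{ik}$,

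$$\sum_i\Delta_i^2\max\{1,N_i\}\le\sum_i\sum_{k\in I}(r_k\gamma_iu_{ik})^2\le\sum_{k\in I}(r_ky_k)^2\le\|\mathbf x-\mathbf y\|^2.$$

Cauchy-Schwarz then gives $\sum_i\Delta_i\sqrt{\max\{1,N_i\}}\le\sqrt s\,\|\mathbf x-\mathbf y\|$.

## 4 Future Work

The explicit factor $n$ in Theorem 1 comes only from counting bad steps. [9] avoids it by changing the search directions, and our argument does not decide whether AFW-2 itself needs it. Since (8) is explicit, it may also help in bounding the transfer on particular polytopes more sharply than (4) allows.

## A The Definition of $H_s$

Let $H_s^{=}$ denote the maximum in (4) restricted to $|S|=s$, as printed in [7, Equation (6)]. The proof in [7] applies it to a set of size *at most* $s$. That paper also treats it as non-decreasing in $s$, and whenever this is true, $H_s^{=}=H_s$.

Monotonicity can fail, however. For $f(x)=(x-\frac12)^2$ on $[0,1]$ we have $s=m=2$ and $H_2^{=}=0$, so (1) with the printed constant would promise convergence in zero steps. This is why we use (4).

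When $m\ge2s$, the distinction affects only an absolute constant. Write $\mathbf a_S:=\sum_{k\in S}\mathbf a_k/g_k$. Given $|S|\le s$, choose a set $T$ of size $s$ disjoint from $S$, and let $T'$ be a uniformly random subset of $T$ of size $s-|S|$. Then

$$\mathbf a_S=\mathbb E\,[\mathbf a_{S\cup T'}]-\frac{s-|S|}{s}\,\mathbf a_T .$$

Both $S\cup T'$ and $T$ have exactly $s$ elements, so $H_s\le4H_s^{=}$. In this range, Theorem 1 gives (1) under the printed definition as well.
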